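# Tracking the Lasso and the Elastic-net with two gradients per step: optimal dynamic regret without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models that change in time must often be estimated with a few matrix-vector products per sample. For the Elastic-net, Fosson (2018) bounded the dynamic regret of online soft thresholding by the path length of the minimizers and its quadratic counterpart. Both coefficients are proportional to the condition number $\kappa$, so the bound is void for the Lasso. We propose an algorithm that uses two gradients per step and reduces the path-length coefficient from order $\kappa$ to order $\log\kappa$. Its regret stays linear in the path length, with no dependence on the horizon, even without strong convexity. We then prove a matching lower bound: in dimension $n$, with $\kappa\ge\log n$, the best coefficient of the $\ell_1$ path length that a deterministic method can achieve with a fixed number of gradients per step grows as $\log\min\{n,\kappa\}$.

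## 1 INTRODUCTION

Recursive identification and signal tracking lead to optimization problems whose data change faster than a solver can converge. Online convex optimization models this situation as a game: a player commits to an estimate, observes a new cost, and has time for a small amount of computation. The dynamic regret is the total excess of the player's costs over their minimal values.

For smooth and strongly convex costs, one gradient per step gives a regret linear in the path length of the minimizers [15]. Fosson [5] extended this result to the Elastic-net, which is not differentiable. The main theorem of [5] states that online iterative soft thresholding (IST) satisfies

$$\mathbf{Reg}^d_T\le \alpha_0+\alpha_1\sum_{t=2}^T\|z_t-z_{t-1}\|_2+\alpha_2\sum_{t=2}^T\|z_t-z_{t-1}\|_2^2, \tag{1}$$

where $z_t$ is the minimizer at time $t$. Similar bounds were later obtained for other splittings and for inexact oracles [1, 4, 6]; see also the survey [2]. These results rest on contractivity, and their constants are polynomial in the condition number $\kappa$. In (1), both $\alpha_1$ and $\alpha_2$ are proportional to $\kappa$, which is about $3\cdot10^7$ for the parameters used in the experiments of [5] and is infinite for the Lasso.

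Other approaches do not remove this limitation. Acceleration on outdated costs lowers the tracking error to order $\sqrt\kappa$ times the drift, which is optimal for the distance to the minimizer [14]. Without strong convexity, a regret linear in the path length $P$ is known if every cost is minimized exactly, or if the costs are smooth with zero gradient at their minimizers [18]. The squared path-length bounds of [20, 21] also need small gradients at the minimizers. The general bounds $O(\sqrt{T(1+P)})$ for convex costs [9, 19] and $\widetilde O(1+T^{1/3}P^{2/3})$ for strongly convex costs [17] allow arbitrary comparators, but grow with the horizon. Finally, the non-strongly convex analysis of [10] requires the costs themselves to vary slowly.

The purpose of this work is to determine how the regret really depends on strong convexity. Let $L$ be the smoothness constant, $\lambda$ the weight of the $\ell_1$ norm, $D$ a bound on the minimizers, and $P_1,P_2$ their path lengths in the $\ell_1$ and $\ell_2$ norms. With two gradients per step, we obtain

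$$\mathbf{Reg}^d_T=O\big(LDP_2+\lambda P_1\log (2N)\big),\qquad N=\min\{n+1,\;O(\sqrt\kappa\log 2n)\}.$$

This includes the Lasso. A dimension-free variant gives (1) with $\alpha_1$ of order $\log\kappa$ and $\alpha_2$ of order $\sqrt\kappa$, or with $\alpha_2=0$ if $D$ is known. We also show that the rate $(LD+\lambda\log\min\{n,\kappa\})P_1$ cannot be improved by deterministic methods with a fixed gradient budget.

Section 2 fixes the setting and Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2 PROBLEM STATEMENT

At time $t=1,\dots,T$, the player chooses $x_t\in\mathbb R^n$ and then gets access to

$$f_t(x):=g_t(x)+\lambda\|x\|_1,\qquad g_t(x):=\tfrac12\|y_t-A_tx\|_2^2+\tfrac\mu2\|x\|_2^2,$$

where $\lambda>0$ and $\mu\ge0$. The data $A_t\in\mathbb R^{m\times n}$ and $y_t\in\mathbb R^m$ may be chosen adversarially. Let $z_t$ be the minimizer of $f_t$, taking the one of least Euclidean norm if there are several. We study

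$$\mathbf{Reg}^d_T:=\sum_{t=1}^T \big(f_t(x_t)-f_t(z_t)\big).$$

We set $z_0:=0$, so that the initial error is included in the quantities

$$\Delta_t:=\|z_t-z_{t-1}\|_2,\qquad P_k:=\sum_{t=1}^T\|z_t-z_{t-1}\|_k\quad(k=1,2),\qquad S:=\sum_{t=1}^T\Delta_t^2 .$$

**Assumption 1.** For all $t$, $H_t:=A_t^TA_t+\mu I\preceq LI$ and $\|z_t\|_2\le D$. The player knows $\lambda,\mu,L$ and $D$. The value $D=\infty$ is allowed.

We write $\kappa:=L/\mu\in[1,\infty]$. An *$r$-gradient method* learns about the costs only by evaluating $\nabla g_s(w)$ for at most $r$ pairs $(s,w)$, with $s\le t$, between the actions $x_t$ and $x_{t+1}$. Online IST is a 1-gradient method.

By optimality, $\nabla g_t(z_t)=-\lambda\zeta_t$ for some $\zeta_t\in\partial\|z_t\|_1$. Hence

$$f_t(x)-f_t(z_t)=\tfrac12(x-z_t)^TH_t(x-z_t)+\lambda\big(\|x\|_1-\langle\zeta_t,x\rangle\big). \tag{2}$$

If each cost could be minimized exactly, playing $z_{t-1}$ would give regret at most $\frac L2S+2\lambda P_1$. The question is what can be achieved with bounded $r$.

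## 3 PROPOSED METHOD

The difficulty lies in the last term of (2). A small spurious component of size $\delta$ can cost $\lambda\delta$, while removing it decreases the squared distance to $z_t$ by only $\delta^2$. We therefore update small components multiplicatively and large components additively.

A multiplicative update is slow to revive a component that has almost vanished. To compensate, a batch solver runs in the background and suggests which components should be kept alive. Its latency $N$ will enter the path-length coefficient only through $\log N$.

### 3.1 Batch solvers in the background

Consider a solver that receives one cost $f$, with minimizer $z$, and a point $w$, and returns a point $w^+$ after at most $N$ gradient evaluations. We call it *$\ell_k$-halving* if $\|w^+-z\|_k\le\frac12\|w-z\|_k$.

By [3, Theorem 4.4], $j$ steps of FISTA with step size $1/L$, started at $w$, reach a value within $2L\|w-z\|_2^2/(j+1)^2$ of $f(z)$. If $\mu>0$, they therefore multiply the Euclidean distance to $z$ by at most $2\sqrt\kappa/(j+1)$. We use three solvers.

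**(a) Exact solver,** $N=n+1$. The gradients at $0$ and at the basis vectors determine $f$ up to a constant, and hence determine $z$. Returning $z$ is halving in both norms, for every $\mu\ge0$. The arithmetic cost is discussed in Remark 1.

**(b) Restarted FISTA,** $N=\lceil4\sqrt\kappa\rceil\lceil\log_2(2\sqrt n)\rceil$. Restarting every $\lceil4\sqrt\kappa\rceil$ steps gives $\|w^+-z\|_1\le\sqrt n\|w^+-z\|_2\le\frac12\|w-z\|_2$. This is halving in both norms.

**(c) Truncated FISTA,** $N=\lceil8\sqrt\kappa\rceil$. Run $N$ steps and keep only the $\lfloor L\|y\|_2^2/\lambda^2\rfloor$ entries of largest magnitude. This solver also reads $\|y\|_2$.

To analyze (c), note that $f(z)\le f(0)$ gives $\|A^T(y-Az)\|_2^2\le L\|y\|_2^2$. On the support of $z$, the entries of $A^T(y-Az)$ have magnitude at least $\lambda$. So $z$ has at most $L\|y\|_2^2/\lambda^2$ nonzero entries, and the truncation at most doubles the Euclidean distance to $z$. Thus (c) is $\ell_2$-halving.

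Time is divided into blocks, where block $j\ge1$ consists of the steps $(j-1)N+1,\dots,jN$.

> **Algorithm 1** (hints)
>
> 1. Set $w_0=0$, and $u_t=0$ in blocks 1 and 2.
> 2. For $j\ge1$, apply the solver to $f_{jN}$ and $w_{j-1}$ during block $j+1$, using one gradient per step. Call the result $w_j$.
> 3. Set $u_t=w_j$ throughout block $j+2$.

### 3.2 Online softplus thresholding

For $x\in\mathbb R^n$, let $\hat x\in\mathbb R^{2n}_+$ collect its positive and negative parts. With $E:=[I,-I]$, we have $E\hat x=x$ and

$$\|\hat x\|_2=\|x\|_2,\qquad \|\hat x-\hat w\|_2\le\|x-w\|_2,\qquad\|\hat x-\hat w\|_1=\|x-w\|_1 .$$

Let $\Pi$ be the projection onto the Euclidean ball of radius $D$ centered at the origin of $\mathbb R^{2n}$. Define

$$\tau:=\frac1{12L},\qquad a:=8\lambda\tau,\qquad\varepsilon:=\frac a{64N^2},\qquad \Sigma(p,s):=a\log\big(1+(e^{p/a}-1)e^{-s/a}\big).$$

For $p\ge0$ and moderate $s$, $\Sigma(p,s)$ is close to $p-s$ when $p\gg a$ and to $pe^{-s/a}$ when $p\ll a$.

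> **Algorithm 2** (online softplus thresholding)
>
> Set $q_0=0\in\mathbb R^{2n}$. For $t=1,\dots,T$:
>
> 1. Set $p_t=(Nq_{t-1}+\hat u_t)/(N+1)$ and play $x_t=Ep_t$.
> 2. Set $d_t=E^T\nabla g_t(x_t)+\lambda\mathbf 1+L(p_t-\Pi p_t)$.
> 3. For each $i$, set $p'_{t,i}=\max\{p_{t,i},\varepsilon\}$ if $d_{t,i}<-\lambda/N$, and $p'_{t,i}=p_{t,i}$ otherwise.
> 4. For each $i$, set $q_{t,i}=\Sigma(p'_{t,i},\tau d_{t,i})$.

Together, the two algorithms use two gradients per step. With solver (b) or (c), the remaining work is $O(n)$ per step.

### 3.3 Related literature

Step 4 is a mirror descent step [16] with the softplus link function. Multiplicative updates of positive and negative parts go back to Kivinen and Warmuth [11], and a different interpolation between additive and multiplicative updates is studied in [7]. Step 1 is a variant of the fixed-share update [8]. Algorithm 1 follows the long-step scheme of Madden, Becker and Dall'Anese [14], who play the solver's output directly. Doing so here yields a bound with path-length coefficient proportional to $N$. Bounding squared gradients by the regret itself is the mechanism of [18].

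The new ingredient is the truncated potential of Section 4. Combined with steps 1 and 3, it absorbs the nonzero gradient at the minimizer while having a Lipschitz constant of order $\log N$ only.

## 4 REGRET ANALYSIS

We first study a single component, and then sum over components and over time. Let

$$\sigma(s):=1-e^{-s/a}\quad(s\ge0),\qquad \omega(s):=\frac{s}{e^{s/a}-1}\quad(s>0).$$

The following facts follow from the convexity of the exponential:

- $\sigma$ is increasing and $\sigma(s)\le\min\{1,s/a\}$;
- $\omega$ is nonincreasing, $0<\omega\le a$, and $\sigma(s)\omega(s)=s(1-\sigma(s))$;
- $s+\omega(s)=s/\sigma(s)$ is nondecreasing and at least $a$.

Let $M:=4N$. For $z\ge0$ and $s>0$, let $\rho(z,s)$ be the projection of $z/s$ onto the interval $[1/M,\max\{M,z/\varepsilon\}]$. For $z,p\ge0$, define

$$K(z,p):=\int_z^p\omega(s)\big(1-\rho(z,s)\big)\,ds,\qquad V(z,p):=\tfrac12(p-z)^2+K(z,p).$$

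Without the projection, $V$ would be the Bregman divergence associated with step 4. We also set $c(z,s):=s\rho(z,s)$ and $c(z,0):=0$. By definition,

$$c(z,s)>z\ \Rightarrow\ s>Mz\text{ and }c(z,s)=s/M;\qquad c(z,s)<z\ \Rightarrow\ s<\min\{z/M,\varepsilon\}. \tag{3}$$

**Lemma 1** (Potential). *$V$ is nonnegative, $V(z,\cdot)$ is convex, and $K(\cdot,p)$ is Lipschitz with constant $3a\log(9N)$.*

*Proof.* Since $1-\rho(z,s)$ has the sign of $s-z$, we have $K\ge0$. For $p>0$,

$$\partial_pV=\big(p+\omega(p)\big)-z-\omega(p)\rho(z,p).$$

Both $\omega$ and $\rho(z,\cdot)$ are positive and nonincreasing, so $\partial_pV$ is nondecreasing. As $V(z,\cdot)$ is continuous at $0$, it is convex on $[0,\infty)$.

The function $\rho(\cdot,s)$ is piecewise linear and nondecreasing. Where the projection is inactive, its slope is $1/s$, and either $z/M\le s\le Mz$ or $s\ge\varepsilon$. Where the upper limit is active, $s\le\varepsilon$ and the slope is at most $1/\varepsilon$. Where the lower limit is active, the slope is zero. The slope is therefore at most

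$$\frac{\mathbb 1\{z/M\le s\le Mz\}}{s}+\frac1{\max\{s,\varepsilon\}}.$$

For $z>0$, we take the right derivative of $K$ under the integral sign. There is no boundary term because $\rho(z,z)=1$. The integration interval lies on one side of $z$, so

$$|\partial_zK|\le a\log M+a+\int_\varepsilon^\infty\frac{ds}{e^{s/a}-1}=a\log\frac{eM}{\sigma(\varepsilon)}.$$

Now $1/\sigma(\varepsilon)\le1+a/\varepsilon\le65N^2$ and $260e<9^3$. Finally, $K(\cdot,p)$ is continuous on $[0,\infty)$ by bounded convergence. ∎

**Lemma 2** (Mixing). *Let $z,q,u\ge0$ and $p=(Nq+u)/(N+1)$. Then*

$$N\big[V(z,p)-V(z,q)\big]\le\tfrac12(u-z)^2+a|u-z|-\tfrac14(p-z)^2-\tfrac a8\,p\,\mathbb 1\{p>Mz\}.$$

*Proof.* If $p=0$, then $q=u=0$ and the claim is immediate. Otherwise, write $\omega=\omega(p)$ and $\rho=\rho(z,p)$. By convexity and $N(p-q)=u-p$, the left side is at most

$$(p-z)(u-p)+\omega(1-\rho)(u-p).$$

The first term is at most $\frac12(u-z)^2-\frac12(p-z)^2$.

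If $p<z$, then $0\le\rho-1\le(z-p)/p$. The second term is nonpositive when $u\ge p$, and is at most $a(z-p)\le a(z-u)$ when $u<p$.

If $p\ge z$, then $0\le1-\rho\le1$, and the second term is at most $a|u-z|-\omega(1-\rho)(p-z)$. If moreover $p>Mz$, then $1-\rho\ge\frac34$ and $p-z\ge\frac34p$, so

$$\tfrac14(p-z)^2+\omega(1-\rho)(p-z)\ge\tfrac9{64}\,p\,(p+\omega)\ge\tfrac a8\,p.\qquad∎$$

**Lemma 3** (Gradient step). *Let $z,u,p$ be as in Lemma 2, and let $d=h+\nu$ with $h\in\mathbb R$ and $0\le\nu\le2\lambda$. Let $p'$ be obtained from $p$ and $d$ by step 3, and let $q^+=\Sigma(p',\tau d)$. Then*

$$V(z,q^+)-V(z,p)+\tau d(p-z)\le2\tau^2h^2+\frac\tau2\nu p+\frac{a}{8N}\,p\,\mathbb 1\{p>Mz\}+\frac a{4N}|u-z|.$$

*Proof.* Call the left side $X$, and let $\pi(s):=\Sigma(p',sd)$ for $s\in[0,\tau]$. Then $\dot\pi=-d\,\sigma(\pi)$. Using $\sigma(\pi)\omega(\pi)=\pi(1-\sigma(\pi))$, we get

$$\frac{\mathrm d}{\mathrm ds}V(z,\pi)=-d(\pi-z)+d\big(1-\sigma(\pi)\big)\big(c(z,\pi)-z\big). \tag{4}$$

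This also holds when $p'=0$, since then $\pi\equiv0$ and both sides vanish. We integrate (4) in three cases.

*Case $d\ge0$.* Here $p'=p$ and $0\le p-\pi\le sd\,\sigma(p)$. Write $\iota=\mathbb 1\{p>Mz\}$. By (3),

$$(1-\sigma(\pi))(c(z,\pi)-z)\le\frac\iota M\,\pi(1-\sigma(\pi))\le\frac{a\iota}M\sigma(p).$$

Therefore

$$X\le\sigma(p)\Big(\frac{\tau^2d^2}2+\tau d\,\frac{a\iota}M\Big)\le\sigma(p)\tau^2d^2+\frac{ap\,\iota}{2M^2}.$$

We conclude using $2M^2\ge8N$ and

$$\sigma(p)\tau^2d^2\le2\tau^2h^2+2\tau^2\nu^2p/a\le2\tau^2h^2+\tfrac\tau2\nu p.$$

*Case $-\lambda/N\le d<0$.* Here $|d|\le|h|$, $p'=p$, and $p\le\pi\le p+s|d|$. If $c(z,\pi)<z$, then (3) gives $z>Mp\ge Mu/(N+1)\ge2u$. Hence $z-c(z,\pi)\le z\le2|u-z|$, and

$$X\le\frac{\tau^2h^2}2+\frac{2\tau\lambda}N|u-z|=\frac{\tau^2h^2}2+\frac a{4N}|u-z|.$$

*Case $d<-\lambda/N$.* Again $|d|\le|h|$. Now $\varepsilon\le\pi\le p+\varepsilon+s|d|$, so the last term of (4) is nonpositive by (3). Since $\partial_pV\le p+a$, step 3 increases $V$ by at most $a\varepsilon+\varepsilon^2/2$. Thus

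$$X\le a\varepsilon+\frac{\varepsilon^2}2+\tau|d|\varepsilon+\frac{\tau^2d^2}2.$$

From $\tau|d|>a/(8N)$ we obtain $a\varepsilon\le\tau^2d^2$ and $\varepsilon\le\tau|d|/8$. So $X\le2\tau^2h^2$. ∎

For vectors, define $\mathcal V(z,q):=\sum_{i=1}^{2n}V(\hat z_i,q_i)$. Let $\beta_t:=\|p_t-\Pi p_t\|_2$.

**Lemma 4** (One step). *For any hints and any $t$,*

$$\begin{aligned}\mathcal V(z_t,q_t)-\mathcal V(z_t,q_{t-1})\le{}&-\frac\tau2\big(f_t(x_t)-f_t(z_t)\big)-\frac{\beta_t^2}{24}-\frac{\|p_t-\hat z_t\|_2^2}{4N}\\&+\frac{\|u_t-z_t\|_2^2}{2N}+\frac{5a\|u_t-z_t\|_1}{4N}.\end{aligned}$$

*Proof.* We drop the index $t$ and split $d=h+\nu$, where

$$\nu:=\lambda(\mathbf 1-E^T\zeta),\qquad h:=E^TH(x-z)+L(p-\Pi p).$$

Since $\zeta\in\partial\|z\|_1$, we have $0\le\nu_i\le2\lambda$ and $\langle\nu,\hat z\rangle=0$. Let $Q:=(x-z)^TH(x-z)$. As $\hat z$ lies in the ball of radius $D$,

$$\langle d,p-\hat z\rangle\ge Q+L\beta^2+\langle\nu,p\rangle.$$

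Moreover, $\|h\|_2^2\le(\sqrt{2LQ}+L\beta)^2\le3L(Q+L\beta^2)$. With $\tau=1/(12L)$, this gives

$$-\tau\langle d,p-\hat z\rangle+2\tau^2\|h\|_2^2+\frac\tau2\langle\nu,p\rangle\le-\frac\tau2\big(Q+\langle\nu,p\rangle\big)-\frac{\beta^2}{24}.$$

By (2) and $\|x\|_1\le\langle\mathbf 1,p\rangle$, we have $f(x)-f(z)\le Q+\langle\nu,p\rangle$. It remains to add Lemma 3 to Lemma 2 divided by $N$, which cancels the indicator terms, and to sum over the components. ∎

Let $W:=\min\{DP_2,NS\}$, with $W=NS$ if $D=\infty$.

**Lemma 5** (Hints). *If the solver in Algorithm 1 is $\ell_k$-halving, then $\sum_t\|u_t-z_t\|_k\le3NP_k$. If it is $\ell_2$-halving, then also $\sum_t\|u_t-z_t\|_2^2\le12NW$.*

*Proof.* The errors $\delta_j:=\|w_j-z_{jN}\|_k$ satisfy $\delta_0=0$ and

$$\delta_j\le\tfrac12\big(\delta_{j-1}+\|z_{jN}-z_{(j-1)N}\|_k\big).$$

Unrolling this recursion and using the triangle inequality,

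$$\|u_t-z_t\|_k\le\sum_{s\le t}\gamma_{ts}\|z_s-z_{s-1}\|_k,$$

where $\gamma_{ts}=\min\{1,2^{1-l}\}$ if $s$ lies $l\ge0$ blocks before $t$. Every row and column sum of $(\gamma_{ts})$ is at most $3N$. This proves the first claim.

For $k=2$, the Cauchy–Schwarz inequality gives $\sum_t\|u_t-z_t\|_2^2\le9N^2S$. The recursion also gives $\delta_j\le2D$, hence $\|u_t-z_t\|_2\le4D$. So the same sum is at most $12NDP_2$. ∎

We are now ready for the main result.

**Theorem 1.** *Let Assumption 1 hold, with any $\mu\ge0$. Run Algorithms 1 and 2 with a solver of latency $N$ that is halving in both norms. Then, for every $T$,*

$$\mathbf{Reg}^d_T\le1560\,L\min\{DP_2,NS\}+76\,\lambda P_1\log(9N). \tag{5}$$

*In particular, a deterministic 2-gradient method achieves (5) with*

$$N=\min\big\{n+1,\ \lceil4\sqrt\kappa\rceil\lceil\log_2(2\sqrt n)\rceil\big\}.$$

*Proof.* We first bound the effect of moving the minimizer. By Lemma 1 and the convexity of the squared norm,

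$$\mathcal V(z_t,q_{t-1})-\mathcal V(z_{t-1},q_{t-1})\le\|q_{t-1}-\hat z_t\|_2\Delta_t+3a\log(9N)\|z_t-z_{t-1}\|_1.$$

Since $q_{t-1}-\hat z_t=(1+\frac1N)(p_t-\hat z_t)-\frac1N(\hat u_t-\hat z_t)$,

$$\|q_{t-1}-\hat z_t\|_2\Delta_t\le Y_t+\frac{\|u_t-z_t\|_2^2}{2N},\qquad Y_t:=2\|p_t-\hat z_t\|_2\Delta_t+\frac{\Delta_t^2}2.$$

Young's inequality gives two bounds on $Y_t$. The second uses $\|p_t-\hat z_t\|_2\le2D+\beta_t$ and $\Delta_t\le2D$:

$$Y_t\le\frac{\|p_t-\hat z_t\|_2^2}{4N}+5N\Delta_t^2,\qquad Y_t\le\frac{\beta_t^2}{24}+53D\Delta_t.$$

In either bound, the first term is cancelled by Lemma 4. We add that lemma and sum over $t$, using $\mathcal V(z_0,q_0)=0$ and $\mathcal V\ge0$. Multiplying by $2/\tau=24L$, and noting that $24La=16\lambda$, we obtain for arbitrary hints

$$\mathbf{Reg}^d_T\le1272LW+48\lambda P_1\log(9N)+\frac1N\sum_{t=1}^T\Big(24L\|u_t-z_t\|_2^2+20\lambda\|u_t-z_t\|_1\Big). \tag{6}$$

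By Lemma 5, the last term is at most $288LW+60\lambda P_1$. Since $60\le28\log9$, (5) follows. The final claim uses the faster of solvers (a) and (b). ∎

The result also has a dimension-free Euclidean form, which is directly comparable with (1).

**Corollary 1.** *Let $\mu>0$ and $G:=\sqrt L\max_t\|y_t\|_2$. With solver (c) and $N=\lceil8\sqrt\kappa\rceil$,*

$$\mathbf{Reg}^d_T\le1560\,L\min\{DP_2,NS\}+108\,GP_2\log(9N).$$

*Proof.* By Section 3.1, every $z_t$ and $u_t$ has at most $G^2/\lambda^2$ nonzero entries. The difference $v$ of any two of these vectors thus satisfies $\lambda\|v\|_1\le\sqrt2\,G\|v\|_2$. Substitute this into (6), apply Lemma 5 with $k=2$, and use $76\sqrt2\le108$. ∎

**Remark 1.** Solver (a) uses few gradients, but it solves a quadratic program exactly. This work can also be spread over time. Suppose that each $(A_t,y_t,\lambda,\mu)$ is rational, with total encoding length at most $b$. Convex quadratic programs can be solved exactly in polynomial time [12], so $z_t$ can be computed in $\mathrm{poly}(b)$ operations. For $\mu=0$, a second program selects the least-norm minimizer, using the fact that all minimizers share the values of $A_tz$ and $\|z\|_1$. Taking $N=\mathrm{poly}(b)$ leaves a constant number of solver operations per step, and the logarithm in (5) becomes $O(\log b)$.

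**Remark 2.** If $T$ is known, the solver can be omitted. With $u_t=0$ and $N=T$, the last term of (6) is at most $24LW+20\lambda P_1$. Hence (5) holds with $N=T$, for every $\mu\ge0$, using only the gradient at the played point.

### 4.1 Consequences

To compare with [5], take $y_t=A_tv_t$ with $\|v_t\|_2\le v_M$, $\|z_t\|_2\le z_M$ and $\kappa\ge2$. Then $G\le Lv_M$. Corollary 1 gives the following orders for the coefficients in (1).

| | $\alpha_1$ | $\alpha_2$ |
|---|---|---|
| Online IST [5] | $L(v_M+z_M)\kappa$ | $L\kappa$ |
| Corollary 1, $D=\infty$ | $Lv_M\log\kappa$ | $L\sqrt\kappa$ |
| Corollary 1, $D=z_M$ | $L(z_M+v_M\log\kappa)$ | $0$ |

For the Lasso with $D<\infty$, Theorem 1 needs no rank, restricted isometry or slow-variation condition on $A_t$. In particular:

- if the minimizers have finite total path length, the regret is bounded uniformly in $T$;
- if $\|z_t-z_{t-1}\|_1\le\delta$ for $t\ge2$, the long-run average regret is $O((LD+\lambda\log 2n)\delta)$, whereas the general convex bounds give order $\sqrt\delta$.

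## 5 LOWER BOUNDS

We now show that the logarithm in Theorem 1 is necessary, even if the player may query past costs and has unlimited computing power. The proof combines the resisting oracle of Nemirovsky and Yudin [16] with the halving adversary of mistake-bound learning [13].

**Theorem 2.** *Let $r\ge1$, $D<\infty$, $P\ge4D$, and suppose that*

$$\chi:=\min\{n,\kappa\}\ge\Big[32r\Big(1+\frac\lambda{LD}\Big)\Big]^{37}.$$

*For all sufficiently large $T$ and every deterministic $r$-gradient method, there are data satisfying Assumption 1, with $m=n$ and $P_1\le P$, such that*

$$\mathbf{Reg}^d_T\ge\frac P{64}\Big(4LD+\lambda\Big\lfloor\frac{\log_2\chi}{37}\Big\rfloor\Big).$$

*Proof.* Set

$$J:=\Big\lfloor\frac{\log_2\chi}{37}\Big\rfloor,\qquad k:=2^J,\qquad\ell:=k^3,\qquad R:=J\Big\lceil1+\frac{16k\lambda}{LD}\Big\rceil.$$

The hypothesis gives $k\ge32$ and $k\ge16r(1+\lambda/(LD))$. Hence $rR\le Jk^2\le\ell$, $n\ge k+\ell^2$, and $\kappa>16\ell^{12}$. We construct a phase of $R$ steps in which the minimizer is constant and the regret is at least $J\lambda D/8$.

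*The Hessian.* Let $\mathcal I=\{1,\dots,k\}$, let $\mathcal J$ consist of the next $\ell^2$ indices, and let $i\in\mathcal I$. Take orthonormal vectors $\psi_{j,l}$, for $j\in\mathcal I$ and $1\le l\le\ell$, supported on $\mathcal J$ and orthogonal to the indicator vector $\mathbf 1_{\mathcal J}$. The index $i$ and these vectors will be chosen later.

Put $\psi_{j,0}:=\ell^{-3}\mathbf e_j$, where $\mathbf e_j$ is a basis vector, and $w_{j,l}:=\langle\psi_{j,l},w\rangle$. Let $w^\perp$ be the component of $w$ orthogonal to all $\psi_{j,l}$ with $0\le l\le\ell$. Define a symmetric matrix $B$ by

$$w^TBw=\frac1k\Big(\sum_{j\in\mathcal I}w_j\Big)^2+\sum_{j\in\mathcal I}\sum_{l=1}^\ell(w_{j,l}-w_{j,l-1})^2+\sum_{j\in\mathcal I\setminus\{i\}}w_{j,\ell}^2+2\|w^\perp\|_2^2. \tag{7}$$

Bounding each squared difference by twice the sum of the squares gives $B\preceq4I$.

For a lower bound, suppose that $w^TBw\le1$. For $j\in\mathcal I\setminus\{i\}$ and $0\le l\le\ell$, we have $|w_{j,l}|\le\ell+1$, and so $|w_j|\le2\ell^4$. Then $|w_i|\le\sqrt k+2(k-1)\ell^4\le2\ell^5$ and $|w_{i,l}|\le2\ell^2+\ell$. There are $k(\ell+1)<\ell^2$ such orthonormal coordinates, and $\|w^\perp\|_2\le1$. Hence $\|w\|_2^2\le4\ell^{12}$. It follows that $H:=\frac L4B$ satisfies $\mu I\prec H\preceq LI$.

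*The costs.* Let

$$z:=\frac D2\Big(\mathbf e_i+\ell^{-3}\sum_{l=1}^\ell\psi_{i,l}+\ell^{-2}\mathbf 1_{\mathcal J}\Big).$$

Since $\|\sum_l\psi_{i,l}\|_\infty\le\sqrt\ell$, we have $z\ge0$ and $\|z\|_2\le\|z\|_1=D$. The second and third terms of (7) vanish at $z$, so

$$Bz=\frac D{2k}\mathbf 1_{\mathcal I}+\frac D{\ell^2}\mathbf 1_{\mathcal J}.$$

This vector depends neither on $i$ nor on the $\psi_{j,l}$. For a set $U_t$ with $i\in U_t\subseteq\mathcal I$, define

$$\zeta_t:=\mathbf 1_{U_t\cup\mathcal J},\qquad A_t:=(H-\mu I)^{1/2},\qquad y_t:=A_t^{-1}(Hz+\lambda\zeta_t).$$

Then $\nabla g_t(w)=Hw-Hz-\lambda\zeta_t$ and $\zeta_t\in\partial\|z\|_1$. So $z$ is the unique minimizer of $f_t$. By (2) and (7),

$$f_t(x)-f_t(z)\ge\frac L{8k}\Big(\sum_{j\in\mathcal I}x_j-\frac D2\Big)^2+\lambda\sum_{j\in\mathcal I\setminus U_t}|x_j|. \tag{8}$$

*Hiding the index.* Expanding (7),

$$B=\frac{\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^T}k+\mathrm{diag}(\ell^{-6}I_k,2I_{n-k})-\sum_{j\in\mathcal I}\sum_{l=1}^{\ell}\big(\psi_{j,l}\psi_{j,l-1}^T+\psi_{j,l-1}\psi_{j,l}^T\big)-\psi_{i,\ell}\psi_{i,\ell}^T.$$

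During the phase, the player makes at most $\ell$ queries to its costs. When the $l$-th query arrives, the adversary chooses $\psi_{1,l},\dots,\psi_{k,l}$ orthogonal to the first $l$ query points. At the end of the phase, it chooses any remaining vectors orthogonal to all the query points. There is enough room, because $k\ell+\ell+1\le\ell^2$.

The $l$-th query point is then orthogonal to every $\psi_{j,l'}$ with $l'\ge l$. By the expansion of $B$, the answer involves only vectors already chosen, and does not involve $i$. The adversary may therefore use nested nonempty sets $U_t$ and select $i$ from the last one after the phase has ended. Since the method is deterministic, it behaves in the same way on the completed data.

*Choosing the sets.* Start from $\mathcal I$. Call a step *heavy* if $\sum_{j\in\mathcal I}|x_{t,j}|\ge D/4$. At a heavy step with $|U_{t-1}|\ge2$, split $U_{t-1}$ into two equal halves and let $U_t$ be a half on which $x_t$ has the smaller $\ell_1$ norm. At all other steps, let $U_t=U_{t-1}$.

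By (8), each halving costs at least $\lambda D/8$, and each non-heavy step costs at least $LD^2/(128k)$. If fewer than $J$ halvings occur, at least $R-J\ge16Jk\lambda/(LD)$ steps are non-heavy. In both cases, the phase costs at least $J\lambda D/8$.

*Repetition.* After the phase, add one step with $H=LI$, minimizer $\pm D\mathbf e_1$ and $\zeta_t=\pm\mathbf e_1$, defining $A_t,y_t$ by the same formulas. Choosing the sign opposite to that of $x_{t,1}$ makes this step cost at least $LD^2/2$.

A phase and its extra step add at most $4D$ to $P_1$. Repeat them $\lfloor P/(4D)\rfloor\ge P/(8D)$ times, answering queries to completed phases from their fixed data. Afterwards, keep the cost constant. The regret is at least $\frac P{8D}\big(\frac{LD^2}2+\frac{J\lambda D}8\big)$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, let $r\ge2$ and $\kappa\ge\log n$. For all sufficiently large $T$, the minimax regret of deterministic $r$-gradient methods, over data with $m=n$ and $P_1\le P$, is*

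$$\Theta\big((LD+\lambda\log\min\{n,\kappa\})\,P\big),$$

*with absolute constants. For the Lasso, it is $\Theta((LD+\lambda\log n)P)$.*

*Proof.* In Theorem 1, $N\le n+1$ and $N=O(\kappa^{3/2})$, so $\log(9N)=O(\log\chi)$. Since $P_2\le P_1$, (5) matches Theorem 2. ∎

**Remark 3.** A sharper analysis of online IST could not give Corollary 1. Take $n=3$, $\lambda=1$, $0<\mu\le\frac14$, and $z=(2,2,0)$. Let $w$ be the unit vector along $(-1,-1,2+4\mu)$, and set

$$b_0=\tfrac1{\sqrt2}(1,-1,0),\qquad b_1=\sqrt{1-\mu}\,b_0+\sqrt\mu\,w.$$

For $j\in\{0,1\}$, let $\zeta^{(j)}=(1,1,j)$, $A^{(j)}=I-b_jb_j^T$, and $y^{(j)}=A^{(j)}z+\zeta^{(j)}+\mu z$. Since $b_j\perp\zeta^{(j)}+\mu z$, both costs have minimizer $z$. An IST step on cost $j$, with the unit step size allowed in [5], maps $x$ to $z+b_jb_j^T(x-z)/(1+\mu)$ whenever $\zeta^{(j)}$ is a subgradient of the $\ell_1$ norm at the latter point.

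Use a first cost with $A=I$ and minimizer $z+b_0$, which IST reaches in one step. Then alternate the costs $1,0,1,\dots$. After $l$ further steps, the iterate is $z+\theta^lb_{l\bmod2}$, where $\theta=\sqrt{1-\mu}/(1+\mu)$. For odd $l$, it is played against cost $0$ and, by (2), loses at least $\theta^l\sqrt{2\mu/3}$. As $1-\theta^2\le3\mu$, the regret is $\Omega(\sqrt\kappa)$ for large $T$, while $L,D,G$ and $P_2$ remain bounded.

## 6 CONCLUSIONS

Strong convexity is not needed to track $\ell_1$-regularized least squares with a regret linear in the path length. Two gradients per step reduce the dependence on the condition number from linear to logarithmic, and for the Lasso only a logarithm of the dimension remains. In terms of the $\ell_1$ path length, this is optimal for deterministic methods.

We have not shown that the logarithm is necessary in the Euclidean bound of Corollary 1, nor extended Theorem 2 to randomized methods. The actions of Algorithm 2 may contain very small entries in place of exact zeros. Its constants have not been optimized, and its numerical behavior remains to be studied.
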